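\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\ind}{\mathbb{I}}
\allowdisplaybreaks

\begin{document}

\title{Nash Equilibrium Seeking in Heavy-Tailed Games at the Optimal Almost Sure Rate via Running Median-of-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the best almost sure rate at which the Nash equilibrium of a strongly monotone game can be learned when the gradient noise has only a bounded $\delta$-th moment, $1<\delta\le2$. We introduce a running median-of-means (MoM) method, whose blocks are accumulated over the iterations. After $T$ samples per player, its squared error is almost surely $\mathcal{O}((\ln\ln T/T)^{2(\delta-1)/\delta})$. The previous guarantee for MoM has the smaller exponent $2(\delta-1)/(3\delta-2)$. The method draws $\mathcal{O}(\ln\ln k)$ samples at iteration $k$. It needs no clipping threshold, no knowledge of $\delta$ or of the noise level, no symmetry and no Lipschitz condition. Three samples per iteration already give exact convergence, and a rate under gradient attacks is also derived. We then prove a matching lower bound for every gradient-sampling method and every $\delta\in(1,2]$. Thus the iterated logarithm remains necessary under infinite variance, although it disappears from mean estimation in that regime.
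\end{abstract}

\section{Introduction}

The Nash equilibrium \cite{nash} is the basic solution concept for systems of self-interested agents, and algorithms that seek it are used in networks, markets and power systems \cite{facchinei,ye}. When costs depend on random quantities, a player has access only to samples of its own gradient \cite{koshal}. A game is usually played once, so it matters how fast a single trajectory approaches the equilibrium as samples are consumed.

The answer depends on the tails of the sampling error. Heavy-tailed gradient noise has been reported in deep learning \cite{simsekli,zhang} and in adversarial training \cite{gorbunov}. The usual model bounds only a moment of order $\delta\in(1,2]$. Throughout the paper we write
\[
q:=\frac{\delta-1}{\delta}\in\Big(0,\frac12\Big],
\]
and $T$ denotes the number of samples per player.

Most results for this model concern a fixed horizon. Clipped methods for strongly monotone problems reach squared error $T^{-2q}$, up to powers of $\ln T$, with high probability \cite{gorbunov,sadiev}. For strongly convex minimization, the sharp order at confidence $1-\gamma$ is $(\ln(1/\gamma)/T)^{2q}$; see \cite{liu} and the references there. Restarting at dyadic times is the standard way to turn such a bound into an iterated-logarithm rate. However, the clipping thresholds are computed from $\delta$ and the noise level. Unclipped gradient play admits moment bounds \cite{chandak} and converges almost surely \cite{nguyen}, but its trajectories can lose a power of $\ln T$, as shown in Section~\ref{sec:ex}.

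The closest work is that of Sun \emph{et al.} \cite{sun}, who replaced clipping by a median-of-means (MoM) estimate computed from about $k^\beta$ fresh samples at iteration $k$. For Lipschitz and strongly monotone games, their Theorem~2 gives
\begin{equation}\label{eq:old}
\|\x_k-x^*\|^2=\mathcal{O}\Big(\max\Big\{\frac1k,\Big(\frac{\ln k}{k^\beta}\Big)^{2q}\Big\}\Big)\quad\text{a.s.}
\end{equation}
Here $T$ is of order $k^{1+\beta}$, so the best exponent of $1/T$ in \eqref{eq:old} is $2q/(1+2q)$. It equals $1/2$ for finite variance. The batches must grow because the median is biased under asymmetric noise. Other median-type methods avoid large batches by assuming exact or approximate symmetry \cite{puchkin,vukovic}.

On the side of lower bounds, the time-uniform order $\ln\ln T/T$ is known to be sharp for light-tailed strongly convex problems \cite{chen,pham}. The algorithm-independent proof in \cite{chen} reduces the problem to estimating a mean \cite{duchi}. This route is closed when $\delta<2$, because the sample mean then has error $o(T^{-q})$ almost surely, by the Marcinkiewicz--Zygmund law \cite{durrett}. Fixed-horizon lower bounds do not decide the question either, since they use a different instance for each $T$. To our knowledge, the optimal almost sure rate under heavy tails has not been identified before.

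Our method keeps each block for many iterations and uses the \emph{increment} of the median of the block sums as the gradient estimate. Memory has been used before in Byzantine-robust learning. In \cite{alistarh}, accumulated gradients are compared with their median to remove workers that cross a tuned threshold. In \cite{karimireddy}, memoryless medians are shown to fail under skewed noise, and worker momenta are aggregated instead. Taking increments makes the estimation errors telescope and requires no threshold.

The contributions are the following.

(1) The rate \eqref{eq:old} is improved to $\mathcal{O}((\ln\ln T/T)^{2q})$ for every $\beta$, under a weaker step-size condition. The same rate holds with only $\mathcal{O}(\ln\ln k)$ samples per iteration, and in that case the Lipschitz assumption is removed.

(2) This rate is proved to be optimal for every $\delta\in(1,2]$. The lower bound holds with probability one, on one fixed game with i.i.d.\ samples, even for methods that know all the constants.

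(3) Exact convergence under asymmetric noise is obtained with three samples per iteration. An almost sure rate is also established when an adversary overwrites some of the samples.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm and $\Pi_\Omega$ is the projection onto $\Omega$. The all-ones vector is $\mathbf 1$, the indicator of an event is $\ind\{\cdot\}$, and $t_+=\max\{t,0\}$. For a random variable $X$, $\|X\|_\delta=(\E|X|^\delta)^{1/\delta}$. The ordered entries of $y\in\R^m$ are $y_{(1)}\le\dots\le y_{(m)}$.

\section{Problem Formulation}

We use the model of \cite{sun}. There are $N>1$ players, and player $i$ faces the problem
\begin{equation}
\min_{x_i\in\Omega_i}J_i(x_i,x_{-i}):=\E_{\xi_i}[f_i(x_i,x_{-i},\xi_i)].
\end{equation}
Here $\Omega_i\subseteq\R$, the vector $x_{-i}$ collects the other actions, and $\xi_i$ is a real random variable. Let $F_i=\nabla_{x_i}J_i$ and $F=[F_1,\dots,F_N]^\top$.

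\begin{assumption}\label{a:set}
The set $\Omega=\Omega_1\times\dots\times\Omega_N$ is nonempty, compact and convex.
\end{assumption}

\begin{assumption}\label{a:diff}
Each $J_i$ is continuously differentiable on $\Omega$ and is convex in $x_i$.
\end{assumption}

\begin{assumption}\label{a:mono}
For some $\mu>0$, $(F(x)-F(y))^\top(x-y)\ge\mu\|x-y\|^2$ for all $x,y\in\Omega$.
\end{assumption}

The game then has exactly one Nash equilibrium $x^*$, and $x^*=\Pi_\Omega[x^*-\alpha F(x^*)]$ for every $\alpha>0$ \cite{facchinei}. The next assumption is used only where it is mentioned.

\begin{assumption}\label{a:lip}
For some $L>0$, $\|F(x)-F(y)\|\le L\|x-y\|$ for all $x,y\in\Omega$.
\end{assumption}

\begin{remark}
Under Assumptions \ref{a:set}--\ref{a:mono}, for every $M>0$ there is a finite $L_M$ such that
\begin{equation}\label{eq:LM}
\|F(x)-F(x^*)\|^2\le L_M^2\|x-x^*\|^2+M^2,\qquad x\in\Omega.
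\end{equation}
Indeed, the left side is at most $M^2$ near $x^*$ and is bounded on $\Omega$. Under Assumption~\ref{a:lip}, \eqref{eq:LM} also holds with $M=0$ and $L_0=L$.
\end{remark}

\section{Running Median-of-Means Nash Equilibrium Seeking}

\subsection{Algorithm Design}\label{sec:alg}

For $y\in\R^{3r}$, define the mean of the middle third,
\begin{equation}
\Phi(y)=\frac1r\sum_{\ell=r+1}^{2r}y_{(\ell)}.
\end{equation}
For $r=1$ this is the median of three numbers. For larger $r$ it takes the place of the median, and each entry influences it with weight at most $1/r$.

The iterations $k=1,2,\dots$ are grouped into epochs $I_j=\{2^j,\dots,2^{j+1}-1\}$, $j\ge0$. Epoch $j$ has deterministic integers $r_j,s_j\ge1$ and a deterministic gain $b_j>0$. Starting from any $\x_1\in\Omega$, player $i$ performs four steps at iteration $k\in I_j$.

\begin{enumerate}[leftmargin=*,label=\textbf{Step \arabic*:}]
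\item \textbf{Sampling.} Draw $m_k=3r_js_j$ samples and evaluate $g_{i,k}^l=\nabla_{x_i}f_i(\x_k,\xi_{i,k}^l)$, $l=1,\dots,m_k$.

\item \textbf{Block accumulation.} Split the indices into fixed blocks $B_1,\dots,B_{3r_j}$ of size $s_j$. Set $S_{i,k}=0\in\R^{3r_j}$ if $k=2^j$, and $S_{i,k}=\tilde S_{i,k-1}$ otherwise. Compute
\begin{equation}
\tilde S_{i,k}^\ell=S_{i,k}^\ell+\frac1{s_j}\sum_{l\in B_\ell}g_{i,k}^l,\qquad\ell=1,\dots,3r_j.
\end{equation}

\item \textbf{Incremental aggregation.} Set
\begin{equation}
\hat g_{i,k}=\Phi(\tilde S_{i,k})-\Phi(S_{i,k}).
\end{equation}

\item \textbf{Action update.} With $\alpha_k=b_j/k$, set
\begin{equation}
x_{i,k+1}=\Pi_{\Omega_i}[x_{i,k}-\alpha_k\hat g_{i,k}].
\end{equation}
\end{enumerate}

Each player stores $3r_j$ sums and uses only its own gradients. The number of samples per player used to produce $\x_k$ is $T_k:=\sum_{t<k}m_t$.

\subsection{Assumptions on the Gradient Samples}

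Let $\F_k$ be generated by everything that happens before the samples of iteration $k$ are drawn, and let $\epsilon_{i,k}^l=g_{i,k}^l-F_i(\x_k)$. The noise conditions are those of \cite{sun}, where each batch is drawn independently.

\begin{assumption}\label{a:mean}
For all $i$ and $k$, given $\F_k$, the variables $\epsilon_{i,k}^1,\dots,\epsilon_{i,k}^{m_k}$ are independent and have mean zero.
\end{assumption}

\begin{assumption}\label{a:mom}
For some $\delta\in(1,2]$ and $\nu>0$, $\E[|\epsilon_{i,k}^l|^\delta\mid\F_k]\le\nu^\delta$ a.s.\ for all $i,k,l$.
\end{assumption}

The noise law may depend on $\x_k$, and the noises of different players may be dependent.

The lemmas below also allow attacks. Between Steps 1 and 2, an adversary who has seen all past and current samples may overwrite some of the $g_{i,k}^l$ by arbitrary real numbers. Assumptions \ref{a:mean} and \ref{a:mom} refer to the original samples. We call epoch $j$ \emph{admissible} if at most $r_j/2$ samples of each player are overwritten during it. Theorems \ref{th:conv}--\ref{th:var} are stated without attacks, in which case every epoch is admissible.

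\subsection{Key Lemmas}

We first record three classical facts.

\begin{lemma}[\cite{vonbahr,durrett}]\label{l:tools}
(i) If $\E\zeta=0$ and $y\in\R$, then $\E|y+\zeta|^\delta\le|y|^\delta+2\E|\zeta|^\delta$.

(ii) A nonnegative supermartingale starting at $1$ ever exceeds $1/\gamma$ with probability at most $\gamma$.

(iii) If $A_j\in\mathcal H_j$ for a filtration $(\mathcal H_j)$ and $\sum_j\Prob(A_j\mid\mathcal H_{j-1})=\infty$ a.s., then a.s.\ infinitely many $A_j$ occur.
\end{lemma}

Let $\hat\epsilon_{i,k}=\hat g_{i,k}-F_i(\x_k)$. Since $\Phi(y+t\mathbf 1)=\Phi(y)+t$, the sum of these errors over an epoch equals $\Phi$ applied to the accumulated noise of the blocks. The biases of the individual estimates therefore largely cancel. The next lemma shows that the total error stays small under arbitrary bounded predictable weights.

\begin{lemma}[Weighted Error Bound]\label{l:err}
Let Assumptions \ref{a:mean} and \ref{a:mom} hold. Fix a player $i$, an epoch $j$ and $\gamma\in(0,1]$. Write $n=2^j$, $r=r_j$, $s=s_j$ and
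\begin{equation}\label{eq:E}
\mathcal E=768\,\nu\,\gamma^{-3/r}(ns)^{-q}.
\end{equation}
Let $\theta_k\in[-1,1]$ be $\F_k$-measurable for $k\in I_j$. Outside an event of probability at most $3\gamma$, admissibility of the epoch implies
\begin{equation}\label{eq:err}
\max_{t\in I_j}\sum_{k=n}^{t}\theta_k\hat\epsilon_{i,k}\le n\mathcal E,
\qquad
\sum_{k\in I_j}\hat\epsilon_{i,k}^{\,2}\le(n\mathcal E)^2.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{p:err}.
\end{proof}

This gives a contraction over one epoch. The constant $L_M$ affects only the time from which it holds.

\begin{lemma}[One-Epoch Contraction]\label{l:epoch}
Let Assumptions \ref{a:set}--\ref{a:mono}, \ref{a:mean}, \ref{a:mom} and inequality \eqref{eq:LM} hold. In the notation of Lemma~\ref{l:err}, let $a>0$ satisfy $2(\mu b_j-a)n\ge L_M^2b_j^2$. Outside an event of probability at most $3N\gamma$, admissibility of the epoch implies, for $n\le k\le2n$,
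\begin{equation}\label{eq:epoch}
\|\x_k-x^*\|\le\Big(\frac nk\Big)^a\Big[\|\x_n-x^*\|+2^ab_j\Big(\frac M{\sqrt n}+3N\mathcal E\Big)\Big].
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{p:epoch}.
\end{proof}

All our upper bounds follow by chaining \eqref{eq:epoch} over the epochs.

\begin{lemma}[Almost Sure Envelope]\label{l:env}
Let Assumptions \ref{a:set}--\ref{a:mono}, \ref{a:mean}, \ref{a:mom} and inequality \eqref{eq:LM} hold, and suppose that a.s.\ all but finitely many epochs are admissible. Let $b_j$ be nondecreasing with $b_j=o(2^j)$, and let $0\le c<a<\mu\sup_jb_j$. Suppose that the numbers $\varrho_j>0$ satisfy $\limsup_j\varrho_j/\varrho_{j+1}\le2^c$ and, for all large $j$,
\begin{equation}\label{eq:env}
\varrho_j\ge b_j\big[M2^{-j/2}+2304N\nu(j+1)^{4/r_j}(2^js_j)^{-q}\big].
\end{equation}
Then
\[
\limsup_{j\to\infty}\max_{k\in I_j}\frac{\|\x_k-x^*\|}{\varrho_j}\le\frac{2^a}{1-2^{c-a}}\quad\text{a.s.}
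\]
\end{lemma}
\begin{proof}
See Appendix~\ref{p:env}.
\end{proof}

\subsection{Convergence Theorem}

Convergence requires neither growing batches nor Lipschitz continuity.

\begin{theorem}[Almost Sure Convergence]\label{th:conv}
Let Assumptions \ref{a:set}--\ref{a:mono}, \ref{a:mean} and \ref{a:mom} hold. Run the algorithm of Section~\ref{sec:alg} with any constant gain $b_j=b>0$ and any $r_j,s_j\ge1$. Then $\x_k\to x^*$ a.s. In particular, three samples per iteration suffice.
\end{theorem}
\begin{proof}
See Appendix~\ref{p:upper}.
\end{proof}

\subsection{Convergence Rate}

The following theorem is our main upper bound.

\begin{theorem}[Almost Sure Convergence Rate]\label{th:rate}
Let Assumptions \ref{a:set}--\ref{a:mono}, \ref{a:mean} and \ref{a:mom} hold, and let $\beta\ge0$. If $\beta>0$, let Assumption~\ref{a:lip} hold as well. Run the algorithm of Section~\ref{sec:alg} with
\begin{equation}\label{eq:par}
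r_j=\lceil\ln(j+2)\rceil,\qquad s_j=\lceil2^{\beta j}/r_j\rceil,\qquad b_j=b,
\end{equation}
where $\mu b>(1+\beta)q$. Then
\begin{equation}\label{eq:rate}
\limsup_{k\to\infty}\Big(\frac{T_k}{\ln\ln T_k}\Big)^q\|\x_k-x^*\|\le CNb\nu\quad\text{a.s.}
\end{equation}
The constant $C$ depends only on $\mu b$ and $(1+\beta)q$. If $\beta=0$ and $\mu b>1$, it is an absolute constant.
\end{theorem}
\begin{proof}
See Appendix~\ref{p:upper}.
\end{proof}

\begin{remark}
Theorem~2 of \cite{sun} requires Assumptions \ref{a:set}--\ref{a:mom}, $\beta>0$ and $\mu b>\max\{1,2q\beta\}$. The last condition implies ours, since $(1+\beta)q\le(1+2q\beta)/2$. With batches of the same order $k^\beta$, \eqref{eq:rate} replaces \eqref{eq:old} by
\[
\|\x_k-x^*\|^2=\mathcal{O}\Big(\Big(\frac{\ln\ln k}{k^{1+\beta}}\Big)^{2q}\Big)\quad\text{a.s.}
\]
This is a polynomial improvement for every $\beta$ and $\delta$. For $\delta=2$ and $\beta=1$, the rate $\ln k/k$ becomes $\ln\ln k/k^2$.
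\end{remark}

\begin{remark}
For $\beta=0$ we have $m_k=\mathcal{O}(\ln\ln k)$, and $m_k\le12$ for all $k\le10^{15}$. Any $b>1/\mu$ then works simultaneously for all $\delta$ and $\nu$. The players need only a lower bound on $\mu$.
\end{remark}

The batch growth and the lower bound on $\mu$ can each be dropped at a small cost.

\begin{theorem}[Fixed Batch Size or Unknown Modulus]\label{th:var}
Let Assumptions \ref{a:set}--\ref{a:mono}, \ref{a:mean} and \ref{a:mom} hold, and take $s_j=1$.

(i) If $r_j=r$ and $b_j=b>q/\mu$, then $\|\x_k-x^*\|=\mathcal{O}((\ln T_k)^{4/r}\,T_k^{-q})$ a.s.

(ii) If $r_j=\lceil\ln(j+2)\rceil$ and $b_j=o(2^j)$ increases to infinity, however slowly, then
\[
\|\x_k-x^*\|=\mathcal{O}\big(b_{\lfloor\log_2k\rfloor}(\ln\ln T_k/T_k)^q\big)\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{p:upper}.
\end{proof}

\subsection{Convergence Rate under Gradient Attacks}

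Resistance of MoM to attacks was examined numerically in \cite{sun}. For the running method we have the following guarantee, with no bound on the size of the injected values.

\begin{theorem}[Rate under Attacks]\label{th:att}
Theorems \ref{th:conv}--\ref{th:var} remain true under any attack for which a.s.\ all but finitely many epochs are admissible.

Moreover, let Assumptions \ref{a:set}--\ref{a:mono}, \ref{a:mean} and \ref{a:mom} hold, and let $\kappa\in(0,1)$. Suppose that a.s., for all large $T$, at most $T^\kappa$ of the first $T$ samples of each player are overwritten. Take $s_j=1$, $r_j=\lceil2^{(1+(j+3)\kappa)/(1-\kappa)}\rceil$ and $b_j=b>q/\mu$. Then
\[
\|\x_k-x^*\|=\mathcal{O}\big(T_k^{-(1-\kappa)q}\big)\quad\text{a.s.}
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{p:upper}.
\end{proof}

\section{Optimality of the Rate}

\subsection{Gradient-Sampling Methods}

In round $t=1,2,\dots$, a \emph{gradient-sampling method} selects a profile $x\in\Omega$. It observes $\nabla_{x_i}f_i(x,\xi_{i,t})$ for all $i$, where $(\xi_{1,t},\dots,\xi_{N,t})$ is a fresh i.i.d.\ sample, and then reports an estimate $\hat\x_t$. Queries and estimates are measurable functions of the observations made so far and of an independent random seed. The method may be centralized and may know $\delta$, $\nu$, $\mu$ and $L$.

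A batch is a repeated query, so this class includes clipped methods, extragradient methods and both versions of MoM.

\subsection{Lower Bound Theorem}

\begin{theorem}[Almost Sure Lower Bound]\label{th:low}
Fix $N$, $\delta\in(1,2]$ and $\mu,\nu>0$, and let $\Omega_i=[-\nu/\mu,\nu/\mu]$. For every gradient-sampling method there is a game with the following properties. Assumptions \ref{a:set}--\ref{a:lip} hold with $L=3\mu$. At every profile, the sample gradients are unbiased and have $\delta$-th absolute central moment at most $\nu^\delta$. Finally,
\begin{equation}\label{eq:low}
\limsup_{T\to\infty}\Big(\frac T{\ln\ln T}\Big)^q\|\hat\x_T-x^*\|\ge\frac{\nu}{144\mu}\quad\text{a.s.}
\end{equation}
\end{theorem}
\begin{proof}
See Appendix~\ref{p:low}.
\end{proof}

\begin{remark}
With $\beta=0$ and $b=2/\mu$, the right side of \eqref{eq:rate} is an absolute constant times $N\nu/\mu$. Theorems \ref{th:rate} and \ref{th:low} therefore match in $T$, $\delta$, $\nu$ and $\mu$. They leave a factor of order $N$ between the constants, and the numerical constants have not been optimized.
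\end{remark}

\begin{remark}
Hiding a mean in rare large values is a classical device \cite{devroye}. Coding a parameter at infinitely many scales is used in \cite{duchi,chen}, and rare shocks at separated scales are used against stochastic gradient descent in \cite{ou}. The difficulty here is that, for $\delta<2$, a single noise law cannot be hard at all scales. We place the scales on nested intervals of actions. Scale $j$ is hard except on a small hidden subinterval, where it releases the moment budget to the finer scales. That subinterval is too short to be found in time.
\end{remark}

\section{Examples}\label{sec:ex}

Two examples show what is lost when either the memory or the median is removed. In both, $N=2$, $\Omega=[-1,1]^2$, $J_i(x)=x_i^2/2$, $x^*=0$ and $\alpha_k=b/k$.

\subsection{The Median without Memory}

Let $f_i=x_i^2/2+\xi_ix_i$, where $\xi_i$ equals $-1$ with probability $3/4$ and $3$ with probability $1/4$. The median of three copies of $\xi_i$ equals $3$ with probability $5/32$, so its mean is $-3/8$. Ordinary MoM with three samples per iteration is therefore a projected Robbins--Monro scheme with bounded noise for the map $x_i\mapsto x_i-3/8$. Each action converges to $3/8$. With the same number of samples, the running method converges to $0$ by Theorem~\ref{th:conv}.

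\subsection{Gradient Play without the Median}

Consider projected gradient play with one raw sample per iteration, a non-integer $b>1$, and $x_{2,1}=1$. Let $f_2=x_2^2/2$. The sequence $|x_{2,k}|$ is deterministic, positive, and strictly decreasing for $k>b$. We can thus choose a measurable $p:\Omega_2\to(0,1]$ with $p(x_{2,k})=1/(k\ln k)$ for $k>b+1$. With $\xi_1$ uniform on $[-1,1]$, put
\[
f_1=x_1^2/2+x_1\operatorname{sgn}(\xi_1)\,p(x_2)^{-1/\delta}\,\ind\{|\xi_1|\le p(x_2)\}.
\]
All the assumptions hold with $\mu=\nu=L=1$.

By the second Borel--Cantelli lemma, the noise is nonzero at infinitely many $k$. At each such $k$ it displaces the update by $bk^{-q}(\ln k)^{1/\delta}$. For large $k$, one of $|x_{1,k}|$ and $|x_{1,k+1}|$ is then at least half of this amount. Hence plain gradient play almost surely fails to attain the rate \eqref{eq:rate}.

\section{Conclusions}

For strongly monotone games with a bounded $\delta$-th noise moment, the optimal almost sure order of the squared error is $(\ln\ln T/T)^{2(\delta-1)/\delta}$. It is attained without clipping and without knowledge of the noise, by accumulating the MoM blocks over time. The same device removes the bias of fixed-size batches and tolerates overwritten samples. The sharp dependence on the number of players remains open.

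\appendix

\subsection{Proof of Lemma \ref{l:err}}\label{p:err}

Put
\[
\lambda=\gamma^{-1/r}\ge1,\qquad\sigma^\delta=2\nu^\delta s^{1-\delta},\qquad R^\delta=128\lambda^2n\sigma^\delta,\qquad K=3+2\ln\lambda.
\]
Then $R=(256\lambda^2)^{1/\delta}\nu n(ns)^{-q}$ and $K\le3\lambda$, so $KR\le n\mathcal E$. It suffices to prove \eqref{eq:err} with $KR$ in place of $n\mathcal E$.

Let $\zeta_k^\ell=s^{-1}\sum_{l\in B_\ell}\epsilon_{i,k}^l$. Given $\F_k$, these $3r$ variables are independent and centered. Repeated use of Lemma~\ref{l:tools}(i) gives $\E[|\zeta_k^\ell|^\delta\mid\F_k]\le\sigma^\delta$. Define $Y_n=0$ and $Y_{k+1}=\tilde S_{i,k}-\mathbf 1\sum_{t=n}^kF_i(\x_t)$ for $k\in I_j$. Then $Y_k$ is $\F_k$-measurable, and
\begin{equation}\label{eq:tel}
\hat\epsilon_{i,k}=\Phi(Y_{k+1})-\Phi(Y_k).
\end{equation}

We pass from $Y_k$ to $Y_{k+1}$ by \emph{moves}, each of which changes one entry. First come $3r$ noise moves, the $\ell$-th of which adds $\zeta_k^\ell$ to entry $\ell$. Then comes one attack move for each overwritten sample. Call $y\in\R^{3r}$ \emph{regular} if fewer than $r$ of its entries lie outside $[-R,R]$. A regular vector satisfies $|\Phi(y)|\le R$.

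\emph{1) All visited vectors are regular.}
For $n\le k\le2n$, let
\[
W_k^\ell=\sum_{t=n}^{k-1}\zeta_t^\ell,\qquad X_k^\ell=\frac{|W_k^\ell|^\delta}{2n\sigma^\delta}+3-\frac kn.
\]
By Lemma~\ref{l:tools}(i), $X^\ell$ is a supermartingale. Also $X_n^\ell=2$ and $X_k^\ell\ge1$. Stop $X^\ell$ the first time that $|W_k^\ell|>R$; its value at that time exceeds $64\lambda^2$.

Given $\F_k$, the next values of the $3r$ stopped processes are independent. Their product is therefore a supermartingale, with initial value $8^r$. If at least $r/2$ of the sums $W^\ell$ leave $[-R,R]$, the final product is at least $(64\lambda^2)^{r/2}=8^r/\gamma$. By Markov's inequality this has probability at most $\gamma$.

Outside this event, if the epoch is admissible, fewer than $r$ blocks either leave $[-R,R]$ or are attacked. Every vector visited by the moves is then regular.

\emph{2) A decomposition of $\Phi$.}
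Define
\[
\psi(t)=\begin{cases}0,&t\le-R,\\(t+R)^2/(4R),&|t|\le R,\\t,&t\ge R.\end{cases}
\]
Then $\psi(t)\ge t_+$ and $\psi(0)=R/4$. The derivative $\psi'$ takes values in $[0,1]$ and is $1/(2R)$-Lipschitz. Hence
\begin{equation}\label{eq:psi}
\psi(t+z)-\psi(t)-\psi'(t)z\le\min\{|z|,z^2/R\}\le|z|^\delta R^{1-\delta}.
\end{equation}

Let $H_1(y)$ and $H_2(y)$ be the sums of the $r$ and of the $2r$ largest entries of $y$. Both are convex, both are at most $\sum_\ell(y_\ell)_+$, and $r\Phi=H_2-H_1$. For $\theta\in[-1,1]$, set
\[
Q_\theta(y)=\sum_{\ell=1}^{3r}\psi(y_\ell)-\frac{1+\theta}2H_1(y)-\frac{1-\theta}2H_2(y).
\]
It follows that
\begin{equation}\label{eq:Q}
r\theta\Phi=2Q_\theta-2Q_0,\qquad Q_0\ge0,\qquad Q_0(0)=3rR/4.
\end{equation}

Let $y'$ be obtained by adding $z$ to entry $\ell$ of $y$. If $z$ is a centered random variable with $\E|z|^\delta\le\sigma^\delta$, then \eqref{eq:psi} and Jensen's inequality for $H_1,H_2$ give
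\begin{equation}\label{eq:drift}
\E[Q_\theta(y')-Q_\theta(y)]\le\sigma^\delta R^{1-\delta}.
\end{equation}
We also claim that, for regular $y$ and every real $z$,
\begin{equation}\label{eq:jump}
|Q_\theta(y')-Q_\theta(y)|\le\min\{|z|,R\}.
\end{equation}
As a function of the value $t$ of entry $\ell$, each of $H_1,H_2$ equals a constant plus $(t-c)_+$. For $H_1$, $c$ is the $r$-th largest of the other $3r-1$ entries. For $H_2$, it is their $r$-th smallest. Regularity gives $|c|\le R$ in both cases.

The function $t\mapsto\psi(t)-(t-c)_+$ is $1$-Lipschitz. It increases from $0$ to $\psi(c)$ and then decreases to $c$. Since $\psi(c)\le R$ and $\psi(c)-c=(R-c)^2/(4R)\le R$, its range has length at most $R$. Up to a constant, $Q_\theta$ is a convex combination of two such functions of $t$. This proves \eqref{eq:jump}.

\emph{3) Weighted sums.}
Consider the $\ell$-th noise move of iteration $k$. Let $D_{k,\ell}$ be the change of $Q_{\theta_k}$ in this move if it starts at a regular vector, and $0$ otherwise. By \eqref{eq:jump}, $|D_{k,\ell}|\le R$ and $D_{k,\ell}^2\le|\zeta_k^\ell|^\delta R^{2-\delta}$. Using \eqref{eq:drift} and the inequality $e^t\le1+t+t^2$ for $|t|\le1$, we get
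\[
\E\big[e^{D_{k,\ell}/R}\mid\F_k,\zeta_k^1,\dots,\zeta_k^{\ell-1}\big]\le\exp(2\sigma^\delta/R^\delta).
\]
The running product of the factors $\exp(D_{k,\ell}/R-2\sigma^\delta/R^\delta)$ is thus a supermartingale. There are $3rn$ noise moves, and $6rn\sigma^\delta/R^\delta\le r/4$. By Lemma~\ref{l:tools}(ii), outside an event of probability at most $\gamma$, all partial sums of the $D_{k,\ell}$ are at most $rR(1/4+\ln\lambda)$.

Suppose in addition that the epoch is admissible and that all visited vectors are regular. By \eqref{eq:jump}, the attack moves contribute at most $rR/2$ to the changes of the $Q_{\theta_k}$. From \eqref{eq:tel} and \eqref{eq:Q}, for every $t\in I_j$,
\begin{align}
r\sum_{k=n}^t\theta_k\hat\epsilon_{i,k}
&=2\sum_{k=n}^t\big[Q_{\theta_k}(Y_{k+1})-Q_{\theta_k}(Y_k)\big]-2Q_0(Y_{t+1})+2Q_0(0)\notag\\
&\le2rR\Big(\frac34+\ln\lambda\Big)+\frac{3rR}2=rKR.\label{eq:weighted}
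\end{align}

\emph{4) The sum of squares.}
Apply part 3 a second time, with the weights $\theta_k'=\Pi_{[-1,1]}[-\Phi(Y_k)/R]$. When all $Y_k$ are regular, the projection is inactive. Then \eqref{eq:tel} and \eqref{eq:weighted} give
\[
\sum_{k\in I_j}\hat\epsilon_{i,k}^{\,2}=\Phi(Y_{2n})^2-2\sum_{k\in I_j}\Phi(Y_k)\hat\epsilon_{i,k}\le(1+2K)R^2\le K^2R^2,
\]
because $K\ge3$. The three excluded events have total probability at most $3\gamma$. \qed

\subsection{Proof of Lemma \ref{l:epoch}}\label{p:epoch}

Write $b=b_j$, $u_k=\x_k-x^*$, $\hat\epsilon_k=[\hat\epsilon_{1,k},\dots,\hat\epsilon_{N,k}]^\top$ and $v_k=u_k-\alpha_k(F(\x_k)-F(x^*))$. The fixed-point property of $x^*$ and the nonexpansiveness of $\Pi_\Omega$ give
\begin{equation}\label{eq:step}
\|u_{k+1}\|\le\|v_k-\alpha_k\hat\epsilon_k\|.
\end{equation}
For $k\in I_j$, the hypothesis on $a$ gives
\[
1-2\mu\alpha_k+L_M^2\alpha_k^2\le1-\frac{2a}k\le\Big(\frac k{k+1}\Big)^{2a}.
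\]
By Assumption~\ref{a:mono} and \eqref{eq:LM}, it follows that
\begin{equation}\label{eq:v}
\|v_k\|^2\le\Big(\frac k{k+1}\Big)^{2a}\|u_k\|^2+\alpha_k^2M^2.
\end{equation}

Set $w_k=((k+1)/n)^av_k$ and $\eta_k=((k+1)/n)^a\alpha_k$, so that $\eta_k\le\eta:=2^ab/n$. Define
\[
z=\|u_n\|+\eta\sqrt n\,M,\qquad
Z_t=z^2+\sum_{k=n}^{t-1}\big(\eta^2\|\hat\epsilon_k\|^2-2\eta_kw_k^\top\hat\epsilon_k\big).
\]
Multiply the square of \eqref{eq:step}, and also \eqref{eq:v}, by $((k+1)/n)^{2a}$ and sum over $k$. Since $z^2\ge\|u_n\|^2+n\eta^2M^2$, we obtain
\begin{equation}\label{eq:Z}
(t/n)^{2a}\|u_t\|^2\le Z_t\quad(n\le t\le2n),\qquad\|w_t\|^2\le Z_t\quad(n\le t<2n).
\end{equation}

Let $\Delta=\eta Nn\mathcal E$ and $\rho=z+3\Delta$. The weights
\[
\theta_{i,k}=-\frac{\eta_kw_{i,k}}{\eta\rho}\,\ind\{\|w_k\|\le\rho\}
\]
are $\F_k$-measurable and lie in $[-1,1]$. By Lemma~\ref{l:err}, outside an event of probability at most $3N\gamma$, admissibility implies \eqref{eq:err} for all players with these weights.

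In that case we show by induction that $Z_t\le\rho^2$ for $n\le t\le2n$. This is clear for $t=n$. If it holds at all earlier indices, then \eqref{eq:Z} gives $\|w_k\|\le\rho$ for $n\le k<t$. Hence
\[
Z_t=z^2+\eta^2\sum_{k=n}^{t-1}\|\hat\epsilon_k\|^2+2\eta\rho\sum_{i=1}^N\sum_{k=n}^{t-1}\theta_{i,k}\hat\epsilon_{i,k}
\le z^2+\Delta^2+2\rho\Delta\le\rho^2.
\]
By \eqref{eq:Z}, $\|u_t\|\le(n/t)^a\rho$, which is \eqref{eq:epoch}. \qed

\subsection{Proof of Lemma \ref{l:env}}\label{p:env}

For large $j$, the ratio $(\mu b_j-a)/b_j$ is bounded below by a positive number. Since $b_j=o(2^j)$, the hypothesis of Lemma~\ref{l:epoch} holds for all large $j$. Apply that lemma with $\gamma_j=(j+1)^{-4/3}$. These numbers are summable, so a.s.\ \eqref{eq:epoch} holds in all but finitely many epochs.

Put $d_j=\|\x_{2^j}-x^*\|/\varrho_j$ and fix $c'\in(c,a)$. By \eqref{eq:epoch} and \eqref{eq:env}, for all large $j$,
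\[
d_{j+1}\le2^{c'}(2^{-a}d_j+1),\qquad\max_{k\in I_j}\frac{\|\x_k-x^*\|}{\varrho_j}\le d_j+2^a.
\]
The first inequality gives $\limsup_jd_j\le2^{c'}/(1-2^{c'-a})$. Let $c'\downarrow c$ and use
\[
\frac{2^c}{1-2^{c-a}}+2^a=\frac{2^a}{1-2^{c-a}}.
\]
This proves the lemma. \qed

\subsection{Proofs of Theorems \ref{th:conv}--\ref{th:att}}\label{p:upper}

Each proof applies Lemma~\ref{l:env}. We take $M=\nu$, except in Theorem~\ref{th:rate} with $\beta>0$, where we take $M=0$. Let $C_1=1+2304e^4$. Note that $2^{-j/2}\le2^{-jq}$, and that $(j+1)^{4/r_j}\le e^4$ whenever $r_j\ge\ln(j+1)$.

\emph{Theorem~\ref{th:conv}.}
The right side of \eqref{eq:env} is $\mathcal{O}(j^42^{-jq})$. Take $\varrho_j=1/(j+1)$, $c=0$ and $a=\mu b/2$.

\emph{Theorem~\ref{th:rate}.}
Take $\varrho_j=C_1Nb\nu(2^js_j)^{-q}$. Then \eqref{eq:env} holds, because $s_j=1$ when $\beta=0$ and $M=0$ when $\beta>0$. Since $s_{j+1}/s_j\to2^\beta$, we may take $c=(1+\beta)q$ and any $a\in(c,\mu b)$.

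It remains to count the samples. For $l\le j$ we have $r_ls_l\le2^{\beta l}+r_l\le2r_js_j$. Thus, for $k\in I_j$ and $T_k\le T\le T_{k+1}$,
\[
2^j-1\le T\le\sum_{l=0}^j3r_ls_l2^l\le12\cdot2^jr_js_j.
\]
The lower bound gives $\ln\ln T\ge(1-o(1))r_j$. Since $12^q<4$, for large $j$ we get
\begin{equation}\label{eq:count}
(T/\ln\ln T)^q\le4(2^js_j)^q.
\end{equation}
This proves \eqref{eq:rate} with $C=4C_12^a/(1-2^{c-a})$. It also gives the same bound at sample counts inside a batch, when the current action is reported. If $\beta=0$ and $\mu b>1$, take $a=1$. Then $c\le1/2$ gives $C\le28C_1$.

\emph{Theorem~\ref{th:var}.}
For (i), take $\varrho_j=C_1Nb\nu(j+1)^{4/r}2^{-jq}$, $c=q$ and $a\in(q,\mu b)$, and note that $T_k=3r(k-1)$. For (ii), take $\varrho_j=C_1Nb_j\nu2^{-jq}$, $c=q$ and $a=1$, and use \eqref{eq:count}.

\emph{Theorem~\ref{th:att}.}
The first assertion holds because Lemma~\ref{l:env} requires only that all but finitely many epochs be admissible.

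For the second, each player has drawn at most $2^{j+3}r_j$ samples by the end of epoch $j$. The choice of $r_j$ gives $(2^{j+3}r_j)^\kappa\le r_j/2$, so a.s.\ all late epochs are admissible. Take $\varrho_j=C_1Nb\nu2^{-jq}$, $c=q$ and $a\in(q,\mu b)$. For $k\in I_j$ we have $T_k=\mathcal{O}(2^{j/(1-\kappa)})$, and hence $2^{-jq}=\mathcal{O}(T_k^{-(1-\kappa)q})$. \qed

\subsection{Proof of Theorem \ref{th:low}}\label{p:low}

We construct a game for each sequence $U=(U_j)_{j\ge1}$ in $[-1,1]$, and then choose $U$ at random.

\emph{1) Scales.}
Let $p_0=1$ and, for $j\ge1$,
\[
p_j=\big((j+1)!\big)^{-2/q^2},\qquad h_j=\frac{\nu}{6\mu}\,p_j^q,\qquad w_j=(j+2)^{2/q},\qquad p_j'=w_jp_j.
\]
Since $1/q\ge2$, we have $h_j/h_{j+1}=w_j\ge81$ and
\begin{equation}\label{eq:pp}
\frac{p_j'}{p_{j-1}}=\Big(\frac{j+2}{(j+1)^{1/q}}\Big)^{2/q}\le\Big(\frac{j+2}{(j+1)^2}\Big)^4\le\min\Big\{\frac12,\frac1{j^4}\Big\}.
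\end{equation}
Put $c_0=0$ and $c_j=c_{j-1}+h_jU_j$. The limit $c_\infty$ satisfies $|c_\infty-c_{j-1}|\le2h_j$ for every $j\ge1$.

Let $\chi(t)=\min\{1,(2-|t|/2)_+\}$. This function is $1/2$-Lipschitz, equals $1$ for $|t|\le2$, and vanishes for $|t|\ge4$. Set $\chi_j(y)=\chi((y-c_{j-1})/h_j)$. If $\chi_{j+1}(y)>0$, then $|y-c_j|<4h_{j+1}$. Hence $|y-c_{j-1}|<2h_j$, and $\chi_j=1$ near $y$. It follows that $\chi_j\ge\chi_{j+1}$ and that, at almost every $y$, at most one of the derivatives $\chi_j'(y)$ is nonzero.

\emph{2) The game.}
Let $\xi=(\xi^{(j)})_{j\ge1}$ consist of independent uniform variables on $(0,1)$. They can be extracted from the binary digits of one real uniform variable. Define the term of level $j$ by
\[
\Gamma_j(y,\xi)=h_jU_j\Big[\big(\chi_j(y)-\chi_{j+1}(y)\big)\frac{\ind\{\xi^{(j)}\le p_j\}}{p_j}+\chi_{j+1}(y)\frac{\ind\{\xi^{(j)}\le p_j'\}}{p_j'}\Big].
\]
As a function of $y$, it is determined by $U_1,\dots,U_j$ and $\xi^{(j)}$. Let
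\begin{equation}\label{eq:g}
g(y,\xi)=2\mu\Big(y-\sum_{j\ge1}\Gamma_j(y,\xi)\Big).
\end{equation}
By \eqref{eq:pp}, $\sum_jp_j'<\infty$. After discarding a null set of $\xi$, the sum in \eqref{eq:g} has finitely many nonzero terms, so $g(\cdot,\xi)$ is continuous. The costs are
\[
f_1(x,\xi)=\int_0^{x_1}g(y,\xi)\,dy,\qquad f_i(x)=\mu x_i^2\quad(i\ge2).
\]

We have $\|\ind\{\xi^{(j)}\le p\}/p\|_\delta=p^{-q}$. For every $y$, Minkowski's inequality therefore gives
\[
\sum_j\|\Gamma_j(y,\cdot)\|_\delta\le\frac\nu{6\mu}\sum_j\Big[\chi_j(y)-\chi_{j+1}(y)+\frac1{(j+2)^2}\Big]\le\frac\nu{4\mu}.
\]
Centering at most doubles this norm, so $\|g(y,\cdot)-\E g(y,\cdot)\|_\delta\le\nu$. The same bound allows us to exchange the expectation with the sum and the integral. Thus
\[
F_1(x)=\E g(x_1,\xi)=2\mu\Big(x_1-\sum_jh_jU_j\chi_j(x_1)\Big).
\]

By part 1, the partial sums of $\sum_jh_jU_j\chi_j$ are $1/2$-Lipschitz, and so is their uniform limit. The difference quotients of $F_1$ in $x_1$ therefore lie in $[\mu,3\mu]$. Hence Assumptions \ref{a:set}--\ref{a:lip} hold with $L=3\mu$. Since $\chi_j(c_\infty)=1$ for all $j$ and $|c_\infty|\le2h_1<\nu/\mu$, the equilibrium is $x^*=[c_\infty,0,\dots,0]^\top$.

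\emph{3) Level $j$ stays hidden with probability at least $1/(4j)$.}
Now let the $U_j$ be independent and uniform on $[-1,1]$, independently of the seed and of the samples $\xi_1,\xi_2,\dots$ of player 1. Let $\mathcal H_j$ be generated by the seed and by all $U_l$ and $\xi_t^{(l)}$ with $l\le j$ and $t\ge1$. For $j\ge2$, put
\[
n_j=\Big\lfloor\frac{\ln j}{34p_j}\Big\rfloor.
\]

Consider the \emph{$j$-th truncated run} of the method. It uses the same seed and the same samples, but only the levels $l<j$ are kept in \eqref{eq:g}. This entire run is $\mathcal H_{j-1}$-measurable. Let $y_1,\dots,y_{n_j}$ be the first coordinates of its first $n_j$ queries, and let $\hat y$ be the first coordinate of its estimate in round $n_j$.

Set $\pi_t=p_j'$ if $|y_t-c_j|<4h_{j+1}$, and $\pi_t=p_j$ otherwise. In either case, $\xi_t^{(j)}>\pi_t$ implies $\Gamma_j(y_t,\xi_t)=0$. Define
\[
A_j=\big\{|\hat y-c_j|\ge h_j/2\big\}\cap\big\{\xi_t^{(j)}>\pi_t\text{ for all }t\le n_j\big\}\in\mathcal H_j.
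\]

Condition on $\mathcal H_{j-1}$. Then $c_j$ is uniform on an interval of length $2h_j$, so $|\hat y-c_j|\ge h_j/2$ with probability at least $1/2$. Let $V$ be the number of $t\le n_j$ with $|y_t-c_j|<4h_{j+1}$. Its mean is at most $4n_j/w_j$, so $V>16n_j/w_j$ with probability at most $1/4$. With probability at least $1/4$ over $U_j$, we therefore have both $|\hat y-c_j|\ge h_j/2$ and
\[
\sum_{t\le n_j}\pi_t\le n_jp_j+Vw_jp_j\le17n_jp_j\le\tfrac12\ln j.
\]

For such a value of $U_j$, the second event in $A_j$ has probability
\[
\prod_{t\le n_j}(1-\pi_t)\ge\exp\Big(-2\sum_{t\le n_j}\pi_t\Big)\ge\frac1j,
\]
where we used $\pi_t\le1/2$ from \eqref{eq:pp}. Hence $\Prob(A_j\mid\mathcal H_{j-1})\ge1/(4j)$. By Lemma~\ref{l:tools}(iii), a.s.\ infinitely many $A_j$ occur.

\emph{4) Return to the true run.}
Let $A_j'$ be the event that $\xi_t^{(l)}>p_l'$ for all $t\le n_j$ and all $l>j$. By \eqref{eq:pp},
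\[
1-\Prob(A_j')\le n_j\sum_{l>j}p_l'\le n_jp_j\sum_{l>j}l^{-4}\le\frac{\ln j}{j^3}.
\]
These bounds are summable, so a.s.\ $A_j\cap A_j'$ occurs for infinitely many $j$.

On $A_j\cap A_j'$ we have $\Gamma_l(y_t,\xi_t)=0$ for all $l\ge j$ and $t\le n_j$. By induction on $t$, the true run and the $j$-th truncated run make the same queries and receive the same answers through round $n_j$. Consequently,
\[
\|\hat\x_{n_j}-x^*\|\ge|\hat y-c_j|-|c_j-c_\infty|\ge\frac{h_j}2-2h_{j+1}\ge\frac{h_j}4.
\]

Finally, $\ln n_j\sim(2/q^2)\,j\ln j$, so $\ln\ln n_j\sim\ln j$. It follows that
\[
\lim_{j\to\infty}\Big(\frac{n_j}{\ln\ln n_j}\Big)^q\frac{h_j}4=\frac{\nu}{24\cdot34^q\,\mu}\ge\frac\nu{144\mu}.
\]
Thus \eqref{eq:low} holds with probability one over $U$, the seed and the samples. By Fubini's theorem, for almost every fixed $U$ it holds with probability one over the seed and the samples. Any such $U$ gives the required game. \qed

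\end{document}
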